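\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\T}{\intercal}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Kp}{K^{\mathrm{play}}}
\newcommand{\Pinf}{\mathfrak{P}_\infty}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\Pt}{\widetilde{P}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\title{An elementary proof of the sample complexity of\\ policy evaluation in cooperative LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Syed and Bai bound the number of samples that an agent needs to estimate its local Q-function in a cooperative linear quadratic regulator. Their proof defers its probabilistic part to the single-agent analysis of Krauth, Tu and Recht. In this paper, we give a short proof from first principles. We express the estimation error through an ordinary least squares fit of pure noise, and we bound that fit by integrating its exponentiated loss over a spherical shell. This one integral replaces both the lower bound on the smallest singular value of the design and the vector self-normalized inequality. We obtain the stated burn-in time and error rate in every parameter, subject to two small corrections of the printed statement, which is false without them.
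\end{abstract}

\section{Introduction}

In a cooperative linear quadratic regulator (LQR), the Q-function that an agent needs for its policy update may involve only a small part of the network. \citet{syed} identify this part from the state, observation and cost couplings. Their main result (Theorem~5.1 there) states that least squares temporal difference learning for Q-functions (LSTDQ, \citealp{lspi}) estimates this function at a rate governed by the local dimensions.

Their proof reduces the claim to a single-agent problem and then appeals to \citet{krauth}, whose argument is the simplest that we know for a bound of this strength. It combines a basic inequality, developed from \citet{mflq}, with the small-ball theory of \citet{simchowitz} and the vector self-normalized inequality of \citet{selfnorm}. More recent general results treat other settings. For instance, \citet{amortila} analyze LSTDQ with independent samples and bounded features, and \citet{little} bound the risk of least squares through a dependency matrix and a martingale offset complexity.

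In this paper, we prove the theorem without importing any concentration result. The tools are the Gaussian moment generating function and the inequalities of Markov, Jensen and Cauchy--Schwarz. There are three simplifications. First, we show directly that a least squares loss is positive on one small sphere, which gives the rank condition and the error bound together. Second, the noise enters through a scalar inequality valid for every square integrable martingale difference, so it need not be made sub-Gaussian. Third, the least squares fit is linear in the value matrix. It therefore suffices to bound the fit on an orthonormal basis, and this yields exactly the dimension dependence of the stated burn-in time.

The individual devices have precedents. Proposition~\ref{prop:fixed} is a variant of the basic inequality of \citet{krauth}. Locating an estimator through exponential moments of its loss goes back to \citet{ih}; see also \citet{sieders} and \citet{golubev}. Our scalar martingale inequality is a cruder form of one in \citet{delyon}. Averaging a quadratic function over a small perturbation is a PAC-Bayesian idea, used for Gram matrices by \citet{oliveira} and for self-normalized martingales by \citet{ziemann}. Our contribution is to combine them into one short argument for LSTDQ.

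Section~\ref{sec:form} describes the model, and Section~\ref{sec:decomp} extracts the local system. Section~\ref{sec:eval} relates LSTDQ to ordinary least squares. Section~\ref{sec:theory} states the theorem and the two lemmas behind it, and Section~\ref{sec:conc} concludes. Complete proofs are in the appendix.

\textit{Notation:} The space $\Sym_n$ of symmetric $n\times n$ matrices carries the Frobenius inner product. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or of a linear map between such spaces. We put $y_+=\max\{1,y\}$. We write $C$ for absolute constants, which may differ between occurrences, and $y\lesssim y'$ for $y\le Cy'$. A matrix $L$ is $(\tau,\rho)$-stable, with $\tau\ge1$ and $0<\rho<1$, if $\|L^j\|\le\tau\rho^j$ for all $j\ge0$. For such $L$, let $\mc L(L,Y)=\sum_{j\ge0}L^jY(L^j)^\T$.

\section{Formulation of the cooperative LQR problem}\label{sec:form}

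Each agent $j$ of a finite set $\mc V$ has state, observation and cost index sets $\I^j_S,\I^j_O,\I^j_C\subseteq\mc V$. It evolves as
\[
x_j(t+1)=\sum_{l\in\I^j_S}\big(A_{jl}x_l(t)+B_{jl}u_l(t)\big)+w_j(t),\qquad w_j(t)\sim\mc N(0,\sigma_w^2\Id),
\]
with $x_j(t)\in\mathbb R^{n_x}$ and $u_j(t)\in\mathbb R^{n_u}$. Its cost $c_j$ is a positive semi-definite quadratic form in the states and controls of $\I^j_C$. Feedback gains are structured: block $(j,l)$ vanishes unless $l\in\I^j_O$. A fixed gain $K$ is to be evaluated from one trajectory generated by
\[
x(0)\sim\mc N(\mu_0,\Sigma_0),\qquad u(t)=\Kp x(t)+\eta(t),\qquad\eta(t)\sim\mc N(0,\sigma_\eta^2\Id),\qquad 0<\sigma_\eta\le\sigma_w.
\]
The initial state and all the noise vectors are independent.

\section{Decomposition of the Q-function}\label{sec:decomp}

Draw an edge $l\to j$ when $l\in\I^j_S\cup\I^j_O$. Following \citet{syed}, let $\I^j_Q$ consist of the agents with a path, possibly of length zero, into $\I^j_C$, and put
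\[
\I^i_{\mathrm{GD}}=\{j: i\in\I^j_Q\},\qquad \I^i_{\widehat Q}=\bigcup_{j\in\I^i_{\mathrm{GD}}}\I^j_Q .
\]
No edge enters $\I^j_Q$ from outside, since an edge followed by a path is a path. The same is then true of the union $\I^i_{\widehat Q}$, so the agents in it evolve autonomously.

Fix $i$. From now on, $A,B,K,\Kp$ and $x_t,u_t,w_t,\eta_t$ denote restrictions to $\I^i_{\widehat Q}$. Thus
\begin{equation}\label{eq:local}
x_{t+1}=Gz_t+w_t,\qquad u_t=\Kp x_t+\eta_t,\qquad G=[A~~B],\qquad z_t=\begin{bmatrix}x_t\\u_t\end{bmatrix}.
\end{equation}
The dimensions of $x_t$ and $z_t$ are $n=n_x|\I^i_{\widehat Q}|$ and $d=(n_x+n_u)|\I^i_{\widehat Q}|\ge2$. The cost $\sum_{j\in\I^i_{\mathrm{GD}}}c_j$ at time $t$ equals $z_t^\T Q_0z_t$ for a matrix $Q_0\succeq0$. Let $M=\big[\begin{smallmatrix}\Id\\K\end{smallmatrix}\big]$, and suppose that $L=GM=A+BK$ is stable. The Q-function $z^\T Qz$ of this cost is defined by the average cost Bellman equation
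\[
\lambda+z^\T Qz=z^\T Q_0z+\E\big[(Gz+w_t)^\T M^\T QM(Gz+w_t)\big].
\]
Equivalently, $\lambda=\sigma_w^2\Tr P$ and
\begin{equation}\label{eq:bellman}
Q=Q_0+G^\T PG,\qquad P=M^\T QM.
\end{equation}
The solution is unique, with $P=\mc L(L^\T,M^\T Q_0M)\succeq0$. The matrix $Q$ is called $\widehat Q^{\mathrm{true}}_i$ in \citet{syed}.

\section{Least squares policy evaluation}\label{sec:eval}

The direct LSTDQ estimate is the solution $\Qt\in\Sym_d$ of the square linear system
\begin{equation}\label{eq:lstdq}
\sum_{t=1}^Tz_tz_t^\T\Big(z_t^\T\Qt z_t-x_{t+1}^\T\Pt x_{t+1}+\sigma_w^2\Tr\Pt-z_t^\T Q_0z_t\Big)=0,\qquad\Pt=M^\T\Qt M.
\end{equation}
This is equation~(12) of \citet{syed} in matrix form, and their error $\|\hat q_i^{\mathrm{true}}-\hat q_i^{\mathrm{direct}}\|$ is $\|Q-\Qt\|_F$.

We work in the coordinates in which the noise is injected:
\[
\zeta_t=\begin{bmatrix}x_t\\\eta_t\end{bmatrix}=Dz_t,\qquad D=\begin{bmatrix}\Id&0\\-\Kp&\Id\end{bmatrix},\qquad J=DM=\begin{bmatrix}\Id\\K-\Kp\end{bmatrix}.
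\]
For $X\in\Sym_n$, define the temporal difference noise and its ordinary least squares fit by
\[
e_t(X)=2w_t^\T XGz_t+w_t^\T Xw_t-\sigma_w^2\Tr X,\qquad
\mc E(X)=\operatorname*{arg\,min}_{H\in\Sym_d}\sum_{t=1}^T\big(\zeta_t^\T H\zeta_t-e_t(X)\big)^2 .
\]
We say that the design has \emph{full rank} if the matrices $\zeta_t\zeta_t^\T$, $1\le t\le T$, span $\Sym_d$. In that case $\mc E:\Sym_n\to\Sym_d$ is a well-defined linear map. Errors are propagated by the deterministic map $\mc S(H)=\mc L(L^\T,J^\T HJ)$. Let $g$ be the norm of the map $H\mapsto G^\T\mc S(H)G$.

\begin{prop}\label{prop:fixed}
If the design has full rank and $\|\mc S\|\,\|\mc E\|\le1/2$, then~\eqref{eq:lstdq} has a unique solution, and
\[
\|Q-\Qt\|_F\le2\big(\|D\|^2+g\big)\|\mc E(P)\|_F .
\]
\end{prop}

\section{Theoretical analysis}\label{sec:theory}

\begin{thm}[Sample complexity of the direct case]\label{thm:main}
Let $\delta\in(0,1)$, and let $A+BK$ and $A+B\Kp$ be $(\tau,\rho)$-stable. Take either $K^\circ=K$ or $K^\circ=\Kp$, and put
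\begin{gather*}
\Sigma=\E[x_0x_0^\T],\qquad\Pinf=\mc L\big(A+BK^\circ,\ \sigma_w^2\Id+\sigma_\eta^2BB^\T\big),\\
\bar\sigma^2=\tau^2\rho^4\|\Sigma\|+\|\Pinf\|+\sigma_w^2+\sigma_\eta^2\|B\|^2,\qquad
W=\|\Kp\|_+^2\,\sigma_w\bar\sigma\,\frac{\tau^2\|K\|_+^4(\|A\|^2+\|B\|^2)_+}{\rho^2(1-\rho^2)} .
\end{gather*}
Suppose that
\[
T\ge\tilde O(1)\max\Big\{d^2,\ \frac{n^2d^2W^2}{\sigma_\eta^4}\Big\}.
\]
Then, with probability at least $1-\delta$, the system~\eqref{eq:lstdq} has a unique solution and
\[
\|Q-\Qt\|_F\le\tilde O(1)\,\frac{d\,W}{\sigma_\eta^2\sqrt T}\,\|Q\|_F .
\]
Here $\tilde O(1)$ is polylogarithmic in $T/\delta$, $1/\sigma_\eta$, $\tau$, $n$, $\|\Sigma\|$ and $\|\Pinf\|$.
\end{thm}

The choice $K^\circ=K$ is the one printed in \citet{syed}, and $K^\circ=\Kp$ is the one in \citet{krauth}. We make two corrections to the former statement. First, we restore the subscript $+$ on $\|A\|^2+\|B\|^2$, which is present in \citet{krauth}. Second, since the initial state may have a nonzero mean, we use its second moment $\Sigma$ in place of its covariance. Neither changes anything if $\|A\|^2+\|B\|^2\ge1$ and $\mu_0=0$. Appendix~\ref{app:remark} shows that the statement is false if either correction is omitted.

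The proof uses two lemmas. Let $\mc F_t$ be generated by $z_0,\dots,z_t$. Then $e_t(X)$ is $\mc F_{t+1}$-measurable, $\E[e_t(X)\mid\mc F_t]=0$, and
\begin{equation}\label{eq:var}
v_t(X):=\E[e_t(X)^2\mid\mc F_t]=4\sigma_w^2\|XGz_t\|^2+2\sigma_w^4\|X\|_F^2 .
\end{equation}
Put $\nu(X)^2=\max_{1\le t\le T}\E\,e_t(X)^2$ and $s^2=\sup_{t\ge1}\|\E\,x_tx_t^\T\|$. Since
\begin{equation}\label{eq:next}
\E\|XGz_t\|^2+\sigma_w^2\|X\|_F^2=\E\|Xx_{t+1}\|^2\le s^2\|X\|_F^2,
\end{equation}
we have $\nu(X)\le2\sigma_ws\|X\|_F$. The first lemma contains all the concentration that is needed.

\begin{lm}\label{lm:reg}
Let $\Gamma=4\delta^{-1}\sigma_\eta^{-2}\sum_{t=1}^T\E\|\zeta_t\|^2$ and $\Lambda=\log(3\Gamma)$. Fix a nonzero $X\in\Sym_n$. If $T\ge Cd^2\Lambda$, then with probability at least $1-\delta$ the design has full rank and
\[
\|\mc E(X)\|_F\le\varepsilon\,\nu(X),\qquad\text{where }\ \varepsilon=\frac{Cd\Lambda^{3/2}}{\sigma_\eta^2\sqrt T}.
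\]
\end{lm}

The second lemma expresses our constants in terms of $W$.

\begin{lm}\label{lm:const}
In the setting of Theorem~\ref{thm:main}, $\ \sigma_ws\|\mc S\|\lesssim W\ $ and $\ (\|D\|^2+g)\,\nu(P)\lesssim W\|Q\|_F$.
\end{lm}

The network enters only through~\eqref{eq:local} and $Q_0\succeq0$. The theorem therefore also applies to the cost $c_j$ on the set $\I^j_Q$, which is the estimate used by the indirect architecture of \citet{syed}.

\section{Conclusion}\label{sec:conc}

We derived the sample complexity of direct policy evaluation in cooperative LQR from a linear fixed point equation and one elementary regression bound. The factor $n^2$ in the burn-in time comes from a single step, in which $\|\mc E\|$ is bounded by its Hilbert--Schmidt norm. We do not claim that this factor is optimal.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{selfnorm} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Online least squares estimation with self-normalized processes: An application to bandit problems. arXiv:1102.2670, 2011.
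\bibitem[Abbasi-Yadkori et~al.(2019)]{mflq} Y.~Abbasi-Yadkori, N.~Lazi\'c and C.~Szepesv\'ari. Model-free linear quadratic control via reduction to expert prediction. \emph{AISTATS}, 2019.
\bibitem[Amortila et~al.(2026)]{amortila} P.~Amortila, A.~Huang, A.~Krishnamurthy and N.~Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.
\bibitem[Delyon(2009)]{delyon} B.~Delyon. Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.}, 14:752--779, 2009.
\bibitem[Golubev and Spokoiny(2009)]{golubev} Y.~Golubev and V.~Spokoiny. Exponential bounds for minimum contrast estimators. \emph{Electron. J. Stat.}, 3:712--746, 2009.
\bibitem[Ibragimov and Has'minskii(1981)]{ih} I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem[Krauth et~al.(2019)]{krauth} K.~Krauth, S.~Tu and B.~Recht. Finite-time analysis of approximate policy iteration for the linear quadratic regulator. \emph{NeurIPS}, 2019. arXiv:1905.12842.
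\bibitem[Lagoudakis and Parr(2003)]{lspi} M.~G. Lagoudakis and R.~Parr. Least-squares policy iteration. \emph{J. Mach. Learn. Res.}, 4:1107--1149, 2003.
\bibitem[Oliveira(2013)]{oliveira} R.~I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.
\bibitem[Sieders and Dzhaparidze(1987)]{sieders} A.~Sieders and K.~Dzhaparidze. A large deviation result for parameter estimators and its application to nonlinear regression analysis. \emph{Ann. Statist.}, 15(3):1031--1049, 1987.
\bibitem[Simchowitz et~al.(2018)]{simchowitz} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan and B.~Recht. Learning without mixing: Towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
\bibitem[Syed and Bai(2025)]{syed} S.~P.~Q. Syed and H.~Bai. Exploiting inter-agent coupling information for efficient reinforcement learning of cooperative LQR. arXiv:2504.20927, 2025.
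\bibitem[Ziemann(2024)]{ziemann} I.~Ziemann. A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949, 2024.
\bibitem[Ziemann and Tu(2022)]{little} I.~Ziemann and S.~Tu. Learning with little mixing. arXiv:2206.08269, 2022.
\end{thebibliography}

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Proposition~\ref{prop:fixed}}

\begin{proof}
We have $x_{t+1}^\T Xx_{t+1}-\sigma_w^2\Tr X=z_t^\T G^\T XGz_t+e_t(X)$. Hence~\eqref{eq:lstdq} is the normal equation saying that $z_t^\T(\Qt-Q_0-G^\T\Pt G)z_t$ is the least squares fit of $e_t(\Pt)$. That is,
\begin{equation}\label{eq:fixed}
\Qt=Q_0+G^\T\Pt G+D^\T HD,\qquad H=\mc E(\Pt).
\end{equation}
Subtract~\eqref{eq:bellman}, and multiply by $M^\T$ on the left and $M$ on the right. This gives $\Pt-P=L^\T(\Pt-P)L+J^\T HJ$, so $\Pt-P=\mc S(H)$. Therefore
\[
H=\mc E(P)+\mc E(\mc S(H)),\qquad \Qt-Q=D^\T HD+G^\T\mc S(H)G .
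\]
The first identity gives $\|H\|_F\le2\|\mc E(P)\|_F$, and the second then gives the bound for every solution $\Qt$. Taking $Q_0=0$, so that $Q=0$ and $P=0$, shows that the homogeneous system has only the zero solution. The square system~\eqref{eq:lstdq} is thus invertible.
\end{proof}

\section{Proof of Lemma~\ref{lm:reg}}

We first record three standard Gaussian facts. Let $f$ be a polynomial of degree at most two in a Gaussian vector $\zeta$ of arbitrary mean. With $C_4=72\cdot 4^4$, we have
\begin{gather}
\mathbb P\big(|f|>4y(\E f^2)^{1/2}\big)\le3e^{-y}\quad(y>0),\qquad\quad\E f^4\le C_4(\E f^2)^2,\label{eq:gauss}\\
\E(\zeta^\T H\zeta)^2\ge2\|H\|_F^2\quad\text{if $H$ is symmetric and }\operatorname{Cov}\zeta\succeq\Id.\label{eq:excite}
\end{gather}
Indeed, diagonalization gives $f-\E f=\sum_j f_j$ with $f_j=\alpha_j(\xi_j^2-1)+\beta_j\xi_j$ and independent standard normal $\xi_j$. Thus $\operatorname{Var}f=\sum_j(2\alpha_j^2+\beta_j^2)$. For $f=\zeta^\T H\zeta$, the $\alpha_j$ are the eigenvalues of $(\operatorname{Cov}\zeta)^{1/2}H(\operatorname{Cov}\zeta)^{1/2}$, which proves~\eqref{eq:excite}. For~\eqref{eq:gauss}, scale $f$ so that $\E f^2=1/16$. Then $|\alpha_j|\le1/4$ and
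\[
\log\E e^{f_j}=-\alpha_j-\tfrac12\log(1-2\alpha_j)+\frac{\beta_j^2}{2(1-2\alpha_j)}\le2\alpha_j^2+\beta_j^2 .
\]
Applying this to $f$ and $-f$ yields $\E e^{|f|}\le2e^{1/4+1/16}<3$, which implies both parts of~\eqref{eq:gauss}.

\begin{proof}[Proof of Lemma~\ref{lm:reg}]
We drop the argument $X$ from $e_t$, $v_t$ and $\nu$. Given $\mc F_{t-1}$, the vector $\zeta_t$ is Gaussian with covariance $\operatorname{diag}(\sigma_w^2\Id,\sigma_\eta^2\Id)\succeq\sigma_\eta^2\Id$. In particular, $\Gamma\ge8T/\delta$.

\medskip\noindent\textbf{Normalization.}
Both $e_t$ and $v_t$ are quadratic polynomials in the Gaussian vector $(z_t,w_t)$, with $\E e_t^2\le\nu^2$ and $\E v_t^2\le\E e_t^4\le C_4\nu^4$. Apply~\eqref{eq:gauss} with $y=\Lambda$ to these $2T$ variables, noting that $3e^{-\Lambda}\le\delta/(8T)$, and apply Markov's inequality to $\sum_t\|\zeta_t\|^2$. For $b=C\Lambda\nu$, the event
\[
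\Omega=\Big\{\max_{1\le t\le T}(e_t^2+v_t)\le b^2,\quad\sum_{t=1}^T\|\zeta_t\|^2\le\Gamma\sigma_\eta^2\Big\}
\]
then has probability at least $1-\delta/2$. From now on, replace $e_t,v_t,\zeta_t$ by $e_t/b,\ v_t/b^2,\ \zeta_t/\sigma_\eta$. For $H\in\Sym_d$, put
\[
h_t=\zeta_t^\T H\zeta_t,\qquad\ell(H)=\sum_{t=1}^T(h_t^2-2h_te_t),\qquad r^2=\frac{32d^2\Lambda}{T}.
\]
The assumption on $T$ ensures that $r^2\le8/C_4<1$.

It suffices to show that, with probability at least $1-\delta$, the loss $\ell$ is positive on the sphere $\|H\|_F=2r$. In that case no point of the sphere is orthogonal to all the $\zeta_t\zeta_t^\T$, so the design has full rank. Moreover, the convex set $\{\ell\le0\}$ contains $0$ and misses the sphere. The minimizer of $\ell$, which is $\sigma_\eta^2\mc E(X)/b$, therefore has norm at most $2r$. This is the claimed bound.

\medskip\noindent\textbf{One matrix.}
Fix $H$ with $\|H\|_F\ge r$, and define
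\[
U=\exp\sum_{t=1}^T\Big(\frac{h_te_t}{4}-\frac{h_t^2(e_t^2+v_t)}{16}\Big),\qquad V=\exp\Big(-\sum_{t=1}^T\frac{h_t^2}{16}\Big).
\]
Every real $y$ satisfies $e^{y-y^2}\le1+y+y^2$: for $y\le1$ even $e^y$ obeys this bound, and for $y\ge1$ the left side is at most one. With $y=h_te_t/4$, we get $\E[e^{y-y^2}\mid\mc F_t]\le1+h_t^2v_t/16\le e^{h_t^2v_t/16}$. Successive conditioning gives $\E U\le1$.

Next, $m_t:=\E[h_t^2\mid\mc F_{t-1}]\ge2r^2$ by~\eqref{eq:excite}. Let $\theta=r^2/8\le1/C_4$. By $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and the fourth moment bound in~\eqref{eq:gauss},
\[
\E\big[e^{-h_t^2/16}\mid\mc F_{t-1}\big]\le\E\big[e^{-\theta h_t^2/m_t}\mid\mc F_{t-1}\big]\le1-\theta+C_4\theta^2/2\le e^{-\theta/2}.
\]
Hence $\E V\le e^{-T\theta/2}=e^{-2d^2\Lambda}$. On $\Omega$ we have $e_t^2+v_t\le1$, and so $e^{-\ell(H)/8}\le UV$. By Cauchy--Schwarz,
\begin{equation}\label{eq:point}
\E\big[\mathbf 1_\Omega\,e^{-\ell(H)/16}\big]\le\sqrt{\E U\,\E V}\le e^{-d^2\Lambda}.
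\end{equation}

\medskip\noindent\textbf{Integration.}
Normalize Lebesgue measure on $\Sym_d$ so that a ball of radius $r/\Gamma$ has volume one, and set
\[
Z=\mathbf 1_\Omega\int_{r\le\|H\|_F\le3r}e^{-\ell(H)/16}\,\mathrm dH .
\]
The shell has volume at most $(3\Gamma)^{d(d+1)/2}\le e^{(d^2-1)\Lambda}$, so~\eqref{eq:point} gives $\E Z\le e^{-\Lambda}$.

Suppose that $\Omega$ occurs and that $\ell(H_0)\le0$ for some $H_0$ of norm $2r$. The ball $\{H_0+Y:\|Y\|_F\le r/\Gamma\}$ lies in the shell. On this ball, the part of $\ell(H_0+Y)$ that is linear in $Y$ averages to zero, and the quadratic part is
\[
\sum_t(\zeta_t^\T Y\zeta_t)^2\le\|Y\|_F^2\Big(\sum_t\|\zeta_t\|^2\Big)^2\le r^2\le1 .
\]
The average of $\ell$ over the ball is thus at most one, and Jensen's inequality gives $Z\ge e^{-1/16}$. By Markov's inequality, this has probability at most $e^{1/16-\Lambda}\le\delta/2$. Adding $\mathbb P(\Omega^c)\le\delta/2$ completes the proof.
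\end{proof}

\section{Proof of Lemma~\ref{lm:const}}

\begin{proof}
Write $k=\|K\|_+$, $p=\|\Kp\|_+$, $a=(\|A\|^2+\|B\|^2)_+$ and $\kappa=\tau^2/(1-\rho^2)$. Then $W=\sigma_w\bar\sigma p^2k^4a\kappa/\rho^2$, and
\[
\|D^{\pm1}\|\le2p,\qquad\|J\|\le3\max\{k,p\},\qquad\|G\|^2\le a,\qquad\|P\|_F\le2k^2\|Q\|_F .
\]
In particular, $\nu(P)\le4\sigma_wsk^2\|Q\|_F$. With $L_p=A+B\Kp$, the dynamics~\eqref{eq:local} give
\begin{equation}\label{eq:moment}
\E\,x_tx_t^\T=L_p^t\Sigma(L_p^t)^\T+\sum_{j<t}L_p^j\big(\sigma_w^2\Id+\sigma_\eta^2BB^\T\big)(L_p^j)^\T .
\end{equation}

\noindent\textbf{Case $K^\circ=\Kp$.}
Here $s\le\bar\sigma/\rho$ by~\eqref{eq:moment}. Also $\|\mc S\|\le\kappa\|J\|^2\le9\kappa k^2p^2$ and $g\le a\|\mc S\|$. Multiplying these bounds proves both claims.

\medskip\noindent\textbf{Case $K^\circ=K$.}
Now $\Pinf$ does not describe the sampled trajectory, so we use it to bound $\mc S$ instead. For a matrix $F$ with $n$ rows, let $\gamma(F)=\|\mc L(L,FF^\T)\|$. By Cauchy--Schwarz, for symmetric $Y$,
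\[
\langle Y,F^\T\mc S(H)F\rangle=\sum_{j\ge0}\langle L^jFY,\ J^\T HJL^jF\rangle\le\sqrt\kappa\,\|F\|\|Y\|_F\cdot\sqrt{\gamma(F)}\,\|J\|^2\|H\|_F .
\]
Hence $\|\mc S\|\le\|J\|^2\sqrt{\kappa\gamma(\Id)}$ and $g\le\|J\|^2\sqrt{a\kappa\gamma(G)}$. Furthermore,
\begin{equation}\label{eq:gamma}
\gamma(F)\le\kappa\|F\|^2,\qquad\sigma_w^2\gamma(F)\le\bar\sigma^2\|F\|^2,\qquad\sigma_\eta^2\gamma(G)\le4k^2\bar\sigma^2 .
\end{equation}
The first two bounds follow from $FF^\T\preceq\|F\|^2\Id$. For the third, the factorization $G=[L~~B]\big[\begin{smallmatrix}\Id&0\\-K&\Id\end{smallmatrix}\big]$ gives $GG^\T\preceq4k^2(LL^\T+BB^\T)$, and we use $\mc L(L,LL^\T)\preceq\mc L(L,\Id)$ and $\sigma_\eta\le\sigma_w$.

By~\eqref{eq:moment}, $s^2\le\bar\sigma^2/\rho^2+\kappa\sigma_w^2+\kappa\sigma_\eta^2\|B\|^2$. Applying~\eqref{eq:gamma} term by term, we obtain
\begin{equation}\label{eq:s}
s^2\lesssim\kappa\bar\sigma^2/\rho^2,\qquad s^2\gamma(\Id)\lesssim a\kappa\bar\sigma^2/\rho^2,\qquad s^2\gamma(G)\lesssim k^2a\kappa\bar\sigma^2/\rho^2 .
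\end{equation}
The first of these gives $\|D\|^2\nu(P)\lesssim W\|Q\|_F$, and the second gives $\sigma_ws\|\mc S\|\lesssim W$.

It remains to bound $g\,\nu(P)$. Since $0\preceq G^\T PG\preceq Q$,
\[
\|PG\|_F^2=\langle P,P^{1/2}GG^\T P^{1/2}\rangle\le\|P\|_F\|G^\T PG\|_F\le2k^2\|Q\|_F^2 .
\]
Also $\|\E z_tz_t^\T\|\le\|D^{-1}\|^2s^2\le4p^2s^2$. Thus $\E\|PGz_t\|^2$ is at most $8k^2p^2s^2\|Q\|_F^2$, and by~\eqref{eq:next} it is also at most $4k^4s^2\|Q\|_F^2$. Substituting in~\eqref{eq:var} gives
\[
\nu(P)^2\lesssim\sigma_w^2k^2\big(\min\{k,p\}^2s^2+k^2\sigma_w^2\big)\|Q\|_F^2 .
\]
By~\eqref{eq:gamma}, \eqref{eq:s} and $\|J\|^2\min\{k,p\}\le9k^2p^2$, we conclude that
\[
g\,\nu(P)\lesssim\|J\|^2\min\{k,p\}\,k^2a\kappa\,\sigma_w\bar\sigma\rho^{-1}\|Q\|_F\lesssim W\|Q\|_F .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $(X_j)$ be an orthonormal basis of $\Sym_n$; it has at most $n^2$ elements. Apply Lemma~\ref{lm:reg}, with $\delta/(n^2+1)$ in place of $\delta$, to each $X_j$ and, if it is nonzero, to $P$. If $T\ge Cd^2\Lambda$, then with probability at least $1-\delta$ the design has full rank and
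\[
\|\mc E(P)\|_F\le\varepsilon\nu(P),\qquad\|\mc E\|\le\Big(\sum_j\|\mc E(X_j)\|_F^2\Big)^{1/2}\le2n\varepsilon\sigma_ws .
\]
By Lemma~\ref{lm:const}, $\|\mc S\|\|\mc E\|\lesssim n\varepsilon W$. Hence $\|\mc S\|\|\mc E\|\le1/2$ once $T\ge C\Lambda^3n^2d^2W^2/\sigma_\eta^4$. Proposition~\ref{prop:fixed} and Lemma~\ref{lm:const} then give uniqueness and
\[
\|Q-\Qt\|_F\le2\varepsilon(\|D\|^2+g)\nu(P)\lesssim\Lambda^{3/2}\frac{d\,W}{\sigma_\eta^2\sqrt T}\|Q\|_F .
\]
Finally, $\sigma_w^2\Id+\sigma_\eta^2BB^\T\preceq\Pinf$ for either $K^\circ$. So~\eqref{eq:moment} gives $\E\|\zeta_t\|^2\le n\tau^2(\|\Sigma\|+T\|\Pinf\|)+d\sigma_\eta^2$ for $t\le T$. As $d\le T$, it follows that $\Lambda=\tilde O(1)$.
\end{proof}

\section{Remark on the two corrections}\label{app:remark}

Both examples have one agent with scalar state and control, $K=\Kp=0$, $Q_0=\Id$, $\sigma_w=\sigma_\eta=1$ and $\Sigma_0=0$.

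\medskip\noindent\textbf{The subscript $+$.}
Let $A=B=0$ and $\mu_0=0$. Without the subscript, the theorem would assert that $\Qt=Q$ with probability at least $1-\delta$. But for $\Qt=Q$, the $(1,1)$ entry of~\eqref{eq:lstdq} reads $\sum_tx_t^2(w_t^2-1)=0$. Conditioning on $\mc F_T$ shows that this event has probability zero.

\medskip\noindent\textbf{The initial mean.}
Let $A=1/2$ and $B=0$, so that $P=4/3$ and $D=\Id$. A bound involving only the initial covariance would provide a $T\ge3$, independent of $\mu_0$, for which $\|\Qt-Q\|_F\le1/3$ with probability at least $1/2$. On that event $\Pt\ge1$. The design has full rank almost surely, so~\eqref{eq:fixed} gives $\Pt\,\mc E(1)=\Qt-Q-G^\T(\Pt-P)G$, and hence $\|\mc E(1)\|_F\le1$.

Now fix the noises and let $\mu_0\to\infty$. Then
\[
\big(x_t^2/\mu_0^2,\ x_t\eta_t/\mu_0,\ \eta_t^2\big)\to\big(4^{-t},\ 2^{-t}\eta_t,\ \eta_t^2\big),\qquad e_t(1)/\mu_0\to2^{-t}w_t .
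\]
Up to row scaling, the limiting regressors form a Vandermonde matrix in the numbers $2^t\eta_t$, so they have rank three almost surely. Therefore $\mc E(1)_{22}/\mu_0$ converges to a nonzero linear form in $w_1,\dots,w_T$ whose coefficients depend only on the $\eta_t$. This limit is almost surely nonzero. Thus $\|\mc E(1)\|_F\to\infty$ almost surely, which is a contradiction.

\end{document}
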